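# POLYNOMIAL ITERATION BOUNDS FOR SEMISMOOTH NEWTON METHODS WITH COMPONENTWISE PARAMETERS ON MONOTONE LINEAR COMPLEMENTARITY PROBLEMS WITH A CENTERED START

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kanzow and Kleinmichel introduced a family $\varphi_\lambda$, $0<\lambda<4$, of NCP-functions and suggested that a good dynamic choice of $\lambda$ might substantially improve the associated semismooth Newton method. We show that giving each component its own parameter yields polynomial iteration bounds. Consider a monotone linear complementarity problem in $n$ variables with a starting point $x^0=F(x^0)=(1,\dots,1)^T$, as supplied by a standard embedding. An explicit rule reduces the residual to $\varepsilon$ in $O(n\ln^2(1/\varepsilon))$ damped Newton steps, while all parameters stay in a fixed, arbitrarily small neighbourhood of $\lambda=2$. A second rule needs $O(\sqrt n\ln(n/\varepsilon))$ steps, each with logarithmically many Newton equations. No smoothing or regularization is used, and the bounds do not depend on the matrix. We also construct monotone problems on which the first rule takes $O(n^3)$ steps, whereas a common parameter requires $2^{\Omega(n)}$ steps from the same starting point. This lower bound assumes that the parameter is not exponentially small, that the stepsizes are at most $1/5$, and that the residual never grows by an exponential factor.

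**Key Words:** Linear complementarity problems, semismooth Newton method, Fischer function, dynamic parameter, central path, polynomial complexity.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, put $F(x):=Mx+q$. The *linear complementarity problem* asks for a vector $x$ with

$$x_i\ge0,\quad F_i(x)\ge0,\quad x_iF_i(x)=0\qquad(i=1,\dots,n).$$

It is called *monotone* if $z^TMz\ge0$ for all $z$. This case includes linear and convex quadratic programming.

Kanzow and Kleinmichel [7] studied the NCP-functions

$$\varphi_\lambda(a,b):=\sqrt{(a-b)^2+\lambda ab}-a-b,\qquad\lambda\in(0,4).$$

The value $\lambda=2$ gives the function of Fischer [5], and $\varphi_\lambda$ tends to $-2\min\{a,b\}$ as $\lambda\to0$. For a vector $\Lambda=(\lambda_1,\dots,\lambda_n)\in(0,4)^n$, let

$$\Phi_\Lambda(x):=\big(\varphi_{\lambda_i}(x_i,F_i(x))\big)_{i=1}^n,\qquad\Psi_\Lambda(x):=\tfrac12\|\Phi_\Lambda(x)\|^2 .$$

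For every $\Lambda$, the zeros of $\Phi_\Lambda$ are the solutions of the problem. A damped semismooth Newton step has the form

$$H_kd^k=-\Phi_{\Lambda^k}(x^k),\quad H_k\in\partial\Phi_{\Lambda^k}(x^k),\qquad x^{k+1}=x^k+t_kd^k,\tag{1}$$

where $\partial$ is Clarke's generalized Jacobian [2]; see also [4].

In [7], all components share one parameter. The theory there keeps it fixed, while the implementation updates it heuristically. The authors close by proposing the search for a better dynamic choice as a research topic. We take up this question from the viewpoint of worst-case complexity.

Several bounds are known for related methods. Ueda and Yamashita [13] analyse a Levenberg–Marquardt method for nonsmooth reformulations, and Burke and Xu [1] analyse a noninterior smoothing method. Their bounds involve constants of the problem, such as condition numbers. Polynomial bounds were obtained by Xu and Burke [14] for a rescaled smoothing direction, and recently by Dai, Diao, Liu and Zhang [3] for a path-following smoothing method in symmetric cone programming. Both work with a smoothed equation. The benchmark is the $O(\sqrt n\ln(n/\varepsilon))$ bound of interior-point methods [9]; see [8, 10] for nonmonotone extensions. We know of no earlier published polynomial bound for the iteration (1).

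We prove three results. Here $e$ is the vector of ones, and accuracy is measured by the residual $r(x):=\|\min\{x,F(x)\}\|_\infty$.

(a) For a monotone problem with $x^0=F(x^0)=e$, a closed formula for $\Lambda^k$ and a constant stepsize give $r(x^k)\le\varepsilon$ after $O(n\ln^2(1/\varepsilon))$ steps. All parameters stay in a prescribed neighbourhood of a prescribed $\lambda$, and the constant depends only on these two choices. The result extends to $P_*(\kappa)$-matrices and to positive starting points with $F(x^0)$ close to $x^0$ (Theorem 3.2).

(b) For a monotone problem with $x^0=F(x^0)=e$, a second rule with parameters in $(0,2]$ needs $K=O(\sqrt n\ln(n/\varepsilon))$ steps. Each step solves $O(\ln K)$ Newton equations of the form (1) (Theorem 4.3). One additional variable provides the starting point for any solvable monotone problem, given a bound on a solution (Corollary 4.4).

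(c) There are monotone problems in $n=2m+3$ variables on which the first rule reaches a certain accuracy from $x^0=e$ in $O(n^3)$ steps, whereas a common parameter needs more than $2^{m-7}$ steps. This holds for all choices $\lambda_k\in[2^{-m},4)$ and $t_k\in(0,1/5]$ for which the residual never exceeds $2^m$ times an earlier value (Theorem 5.1).

The underlying observation is that the level curves of $\varphi_\lambda$ are shifted hyperbolas. As a result, the Newton path issuing from a point $x^0=F(x^0)>0$ is a transformed central path. Discrete steps leave this path, and their errors can be absorbed by the $n$ parameters. The estimate of the resulting drift in (a) follows an idea of Monteiro, Adler and Resende [11] for primal-dual affine scaling. The example in (c) uses repeated folding, a device familiar from Murty [12] and from Nesterov's Chebyshev–Rosenbrock functions [6].

Section 2 describes the geometry of (1). Sections 3, 4 and 5 contain the results (a), (b) and (c), and Section 6 discusses their limitations.

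Our notation is as follows. Products, quotients and inequalities of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. We write $\Phi_\lambda$ if all parameters equal $\lambda$. A point $x$ is *strictly feasible* if $x>0$ and $F(x)>0$. Following [8], $M$ is a $P_*(\kappa)$-matrix, $\kappa\ge0$, if

$$z^TMz+4\kappa\sum_i\max\{0,z_i[Mz]_i\}\ge0\qquad\forall z\in\mathbb R^n.$$

The monotone case is $\kappa=0$. All iteration counts refer to exact arithmetic.

## 2 Properties of the Newton Equation

It is convenient to rescale $\varphi_\lambda$. Put

$$\theta:=\frac\lambda4,\qquad s_\lambda(a,b):=-\frac{2\varphi_\lambda(a,b)}{4-\lambda}.$$

**Lemma 2.1** *The number $s=s_\lambda(a,b)$ satisfies $s\le\min\{a,b\}$ and*

$$(a-s)(b-s)=\theta s^2.\tag{2}$$

*If $a,b>0$, then $s$ is the unique solution of (2) in $(0,\min\{a,b\})$, and $\min\{a,b\}<2s$. If $(a,b)\ne(0,0)$, then $\nabla\varphi_\lambda(a,b)$ is a negative multiple of the nonzero vector $(b-s,a-s)$.*

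**Proof.** The convex quadratic

$$g(\xi):=(a-\xi)(b-\xi)-\theta\xi^2=(1-\theta)\xi^2-(a+b)\xi+ab$$

has discriminant $(a-b)^2+\lambda ab$, and $s$ is its smaller root. Since $g(\min\{a,b\})\le0$, we have $s\le\min\{a,b\}$. If $a,b>0$, then $g(0)>0>g(\min\{a,b\})$, and (2) gives $(\min\{a,b\}-s)^2<s^2$.

Away from the origin, implicit differentiation yields

$$\nabla s_\lambda(a,b)=\frac{(b-s,\;a-s)}{\sqrt{(a-b)^2+\lambda ab}}.$$

By (2), the numerator vanishes only if $a=b=s=0$. □

For $a,b>0$, we call

$$D_\lambda(a,b):=\frac{b-s}{a-s},\qquad s=s_\lambda(a,b),$$

the *slope* of $\varphi_\lambda$ at $(a,b)$. It depends only on $\lambda$ and $a/b$, and $D_\lambda(b,a)=1/D_\lambda(a,b)$.

**Lemma 2.2** *Let $a,b>0$ and $s=s_\lambda(a,b)$.*

*(a) We have $\ln D_\lambda(a,b)=-2\operatorname{arsinh}\big((a-b)/(\sqrt\lambda\,s)\big)$.*

*(b) We have $D_\lambda(a,b)=\chi_\lambda(a/b)^2\,b^2/a^2$, where $\chi_\lambda$ is decreasing, $\chi_\lambda(1)=1$ and $\chi_\lambda>\sqrt\theta$.*

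*(c) If $a>b$, the slopes attained for $\lambda\in(0,2]$ form the interval $(0,D_2(a,b)]$. If $a<b$, they form $[D_2(a,b),\infty)$. In both cases, the slope $D$ is attained for*

$$\lambda=\frac{4D(a-b)^2}{(b-Da)^2}.\tag{3}$$

**Proof.** Part (a) follows from (2) and the identity

$$\ln(v/u)=-2\operatorname{arsinh}\frac{u-v}{2\sqrt{uv}}\qquad(u,v>0).\tag{4}$$

For (b), put $p:=D_\lambda(a,b)^{-1/2}$. By (2), $a=s(1+\sqrt\theta\,p)$ and $b=s(1+\sqrt\theta/p)$. Thus $a/b$ increases with $p$. The quotient $a/(bp)=(1+\sqrt\theta\,p)/(p+\sqrt\theta)$ decreases to $\sqrt\theta$ and equals $1$ at $p=1$.

For (c), equation (2) shows that $s$ decreases as $\lambda$ increases. Hence $\lambda s^2=4(a-s)(b-s)$ is increasing in $\lambda$. It is continuous and tends to zero as $\lambda\to0$, so (a) gives the two intervals. Substituting $s=(b-Da)/(1-D)$ into (2) gives (3). □

If $d$ solves the Newton equation at $x$, we call $\hat x:=x+d$ the *Newton point* and write $y:=F(x)$, $\hat y:=F(\hat x)$.

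**Proposition 2.3** *Let $Hd=-\Phi_\Lambda(x)$ with $H\in\partial\Phi_\Lambda(x)$, and let $s_i:=s_{\lambda_i}(x_i,y_i)$.*

*(a) We have $\hat x_i\hat y_i\le0$ for all $i$. If $(x_i,y_i)\neq(0,0)$, the $i$th Newton equation is equivalent to*

$$(y_i-s_i)\hat x_i+(x_i-s_i)\hat y_i=0.$$

*(b) If $x$ is strictly feasible, the Newton equation is equivalent to*

$$(M+D)\hat x=-q,\qquad D:=\operatorname{diag}\big(D_{\lambda_i}(x_i,y_i)\big).$$

*For a $P_*(\kappa)$-matrix $M$, this system has a unique solution.*

*(c) If $x$ and $x+td$ are strictly feasible and $t\in(0,1]$, then $\Psi_\Lambda(x+td)\le(1-t)^2\Psi_\Lambda(x)$.*

**Proof.** Since $\varphi_\lambda$ is positively homogeneous, Euler's identity turns the $i$th equation into $g_1\hat x_i+g_2\hat y_i=0$ with $(g_1,g_2)\in\partial\varphi_{\lambda_i}(x_i,y_i)$. Away from the origin, this vector is given by Lemma 2.1. At the origin, it is a convex combination of gradients at points of the unit circle. In either case it is nonpositive and nonzero. This proves (a) and the equivalence in (b).

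If $(M+D)z=0$, then $z_i[Mz]_i=-D_{ii}z_i^2$ for all $i$, and the $P_*(\kappa)$-property forces $z=0$.

Finally, $\varphi_\lambda$ is a norm minus a linear function, so it is convex. It is negative on the open positive quadrant. Therefore $(1-t)\Phi_\Lambda(x)\le\Phi_\Lambda(x+td)<0$, which gives (c). □

Since $\nabla\Psi_\Lambda(x)^Td=-2\Psi_\Lambda(x)$, a step as in (c) passes the Armijo test of [7] for every Armijo constant in $(0,1/2)$.

The next result identifies the Newton path with a weighted central path.

**Proposition 2.4** *Let $x^0=F(x^0)>0$, $\tau\in(0,1]$ and $\omega:=2/(2+\sqrt\lambda)$. Then $\Phi_\lambda(x)=\tau\Phi_\lambda(x^0)$ if and only if $\bar x:=(x-\omega\tau x^0)/(1-\omega\tau)$ is strictly feasible and*

$$\bar x_iF_i(\bar x)=\Big(\frac{(1-\omega)\tau}{1-\omega\tau}\Big)^2(x_i^0)^2\qquad(i=1,\dots,n).$$

**Proof.** We have $s_\lambda(a,a)=\omega a$ for $a>0$. By Lemma 2.1, the equation therefore says that $u:=x-\omega\tau x^0$ and $v:=F(x)-\omega\tau F(x^0)$ are positive and that

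$$u_iv_i=\theta(\omega\tau x_i^0)^2=((1-\omega)\tau x_i^0)^2.$$

It remains to note that $v=Mu+(1-\omega\tau)q=(1-\omega\tau)F(\bar x)$. □

We close the section with a bound on the Newton point that involves no condition number.

**Lemma 2.5** *Let $M$ be a $P_*(\kappa)$-matrix, and let $u,v>0$ and $\nu>0$ satisfy $v=Mu+\nu q$. Let $D=\operatorname{diag}(\rho_iv_i/u_i)$ with $\rho_i\in[1/2,2]$, and let $(M+D)\hat x=-q$. Then*

$$\|\nu\hat x/u\|^2\le8(1+4\kappa)\,\frac{u^Tv}{\min_iu_iv_i}.$$

**Proof.** Put $g:=\nu\hat x/u$ and $z:=u-\nu\hat x$. Then $Mz=v+\nu D\hat x$, so

$$z_i[Mz]_i=u_iv_i(1-g_i)(1+\rho_ig_i)\le u_iv_i\big(1+|g_i|-\tfrac12g_i^2\big)\le u_iv_i\big(2-\tfrac14g_i^2\big).$$

The $P_*(\kappa)$-property gives $\frac14\sum_iu_iv_ig_i^2\le(2+8\kappa)u^Tv$, and the assertion follows. □

## 3 Algorithm and Complexity

The linear model behind (1) predicts that a step of length $t$ multiplies each residual by $1-t$. When $x^0=F(x^0)$, the following rule readjusts $\lambda_i$ so that this prediction holds exactly for the rescaled residual $s_{\lambda_i}(x_i,F_i(x))$.

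**Algorithm 3.1** *(Semismooth Newton Method with Componentwise Parameters)*

(S.0) *(Initialization)* Choose $\lambda\in(0,4)$, a strictly feasible $x^0$, and $t,\varepsilon\in(0,1)$. Put $\omega:=2/(2+\sqrt\lambda)$ and $k:=0$.

(S.1) *(Choice of the Parameters)* With $\tau_k:=(1-t)^k$, set

$$\lambda_i^k:=4\Big(\frac{x_i^k}{\omega\tau_kx_i^0}-1\Big)\Big(\frac{F_i(x^k)}{\omega\tau_kF_i(x^0)}-1\Big)\qquad(i=1,\dots,n).$$

(S.2) *(Termination)* If $\tau_k\le\varepsilon$, stop.

(S.3) *(Newton Step)* Compute $x^{k+1}$ from (1) with $t_k=t$. Increase $k$ by one and return to (S.1).

**Theorem 3.2** *For each $\lambda\in(0,4)$ there is a constant $C=C(\lambda)$ with the following property. Let $M$ be a $P_*(\kappa)$-matrix, let $x^0$ be strictly feasible, and put $y^0:=F(x^0)$. Let $\varepsilon\in(0,1/3]$, and let $\delta\in(0,1/2]$ satisfy $\lambda\exp(\delta)<4$. Define*

$$N:=(1+4\kappa)\frac{(x^0)^Ty^0}{\min_ix_i^0y_i^0},\qquad L:=\ln\frac1\varepsilon,\qquad t:=\frac{\delta}{CNL},$$

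*and assume that $|\ln(x_i^0/y_i^0)|\le t$ for all $i$. Then Algorithm 3.1 is well defined and stops after at most $2CNL^2/\delta$ steps. Throughout the run:*

*(a) $|\ln(\lambda_i^k/\lambda)|\le\delta$ for all $i$.*

*(b) $x^k$ is strictly feasible, and $\frac12\tau_kr(x^0)\le r(x^k)\le4\tau_kr(x^0)$.*

*(c) Every step satisfies $\Psi_{\Lambda^k}(x^{k+1})\le(1-t)^2\Psi_{\Lambda^k}(x^k)$.*

**Proof.** The stopping test holds after at most $\lceil L/t\rceil\le2L/t$ steps. Put

$$C_1:=1+\frac6{\sqrt\lambda},\qquad C_2:=\frac{10}{1-\omega},\qquad C_3:=2C_1C_2+5C_2^2,\qquad C:=2C_3.$$

Then $t\le1/2$, $C_1t\le\ln2$ and $C_2\sqrt N\,t\le1/4$. Define

$$u^k:=x^k-\omega\tau_kx^0,\qquad v^k:=F(x^k)-\omega\tau_ky^0,\qquad\nu_k:=1-\omega\tau_k\ge1-\omega.$$

These quantities satisfy

$$v^k=Mu^k+\nu_kq,\qquad u_i^kv_i^k=\tfrac14\lambda_i^k(\omega\tau_k)^2x_i^0y_i^0.\tag{5}$$

We show by induction that, for $k\le2L/t$,

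$$u^k>0,\qquad v^k>0,\qquad|\ln(\lambda_i^k/\lambda)|\le C_3Nt^2k.\tag{6}$$

The last bound is at most $\delta$. For $k=0$, we have $\lambda_i^0=\lambda$, so (6) holds. Assume (6) for some $k$, and drop the index $k$. Then $x$ is strictly feasible and $\lambda_i\in[\lambda/2,4)$, so the Newton step is well defined.

We first compare the slope $D_i:=D_{\lambda_i}(x_i,y_i)$ with $v_i/u_i$. Put $c:=\omega\tau x_i^0$, $c':=\omega\tau y_i^0$ and $s:=s_{\lambda_i}(x_i,y_i)$. By (5),

$$(x_i-c)(y_i-c')=\tfrac14\lambda_icc'.$$

If $s$ were smaller than both $c$ and $c'$, the left side of (2) would exceed its right side. If $s$ were larger than both, the reverse would hold. Hence

$$\min\{c,c'\}\le s\le\max\{c,c'\}.\tag{7}$$

By Lemma 2.2 (a) and (4),

$$\ln D_i=-2\operatorname{arsinh}\frac{u_i-v_i+c-c'}{\sqrt{\lambda_i}\,s},\qquad\ln\frac{v_i}{u_i}=-2\operatorname{arsinh}\frac{u_i-v_i}{\sqrt{\lambda_icc'}}.$$

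The function $\operatorname{arsinh}$ is $1$-Lipschitz. Multiplying its argument by $p>0$ changes its value by at most $|\ln p|$. Moreover, $|\ln(s/\sqrt{cc'})|\le t/2$ and $|c-c'|/\sqrt{cc'}\le2t$. Thus $\rho_i:=D_iu_i/v_i$ satisfies

$$|\ln\rho_i|\le t+4t/\sqrt{\lambda_i}\le C_1t.$$

In particular, $\rho_i\in[1/2,2]$ and $|1-\rho_i|\le2C_1t$.

Lemma 2.5 and (5) now give $\|\nu\hat x/u\|^2\le8\exp(2\delta)N\le25N$. Consequently,

$$\alpha:=\frac t{1-t}\,\frac{\hat x}u\qquad\text{satisfies}\qquad\|\alpha\|\le C_2\sqrt N\,t\le\tfrac14.$$

Since $\hat y_i=-D_i\hat x_i$, we obtain

$$u_i^{k+1}=(1-t)u_i+t\hat x_i=(1-t)u_i(1+\alpha_i)>0,$$

$$v_i^{k+1}=(1-t)v_i+t\hat y_i=(1-t)v_i(1-\rho_i\alpha_i)>0.$$

By (5), this means $\lambda_i^{k+1}=\lambda_i^k(1+\alpha_i)(1-\rho_i\alpha_i)$. Using $|\ln(1+\xi)-\xi|\le\xi^2$ for $|\xi|\le1/2$, we find

$$|\ln(\lambda_i^{k+1}/\lambda_i^k)|\le|1-\rho_i||\alpha_i|+5\alpha_i^2\le C_3Nt^2.$$

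This completes the induction and proves (a). Part (b) follows from (7), from $s<\min\{x_i,y_i\}<2s$, and from $1/2<\omega<1$. Part (c) is Proposition 2.3 (c). □

For a monotone problem with $x^0=F(x^0)=e$, we have $N=n$. Any strictly feasible point can be made to satisfy $x^0=F(x^0)$ by a single initial scaling. Indeed, replace $x$ by $Ex$ and $F$ by $E^{-1}F$, where $E:=\operatorname{diag}(\sqrt{y_i^0/x_i^0})$. This changes neither $\kappa$ nor $N$.

## 4 A Faster Algorithm

Algorithm 3.1 moves each pair $(u_i,v_i)$, up to a common scale, along a tangent of a hyperbola. Its steps are short because the second-order errors accumulate. We now use the parameters to move along chords instead.

There is one obstruction: for $a>b$, every slope $D_\lambda(a,b)$ is below one, whereas a chord that crosses the diagonal may be steeper. We remove it by flattening the hyperbolas near the diagonal. In this section, let $\eta:=1/250$ and $\beta:=3\eta$, and put

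$$W(a,b):=\min\Big\{ab,\ \frac{(a+b)^2-\beta^2}4\Big\},\qquad f_w(a):=\max\Big\{\frac wa,\ \sqrt{4w+\beta^2}-a\Big\}.$$

For $a,b,w>0$, the equation $W(a,b)=w$ is equivalent to $b=f_w(a)$. The function $f_w$ is convex and decreasing. Its graph is straight exactly where $|a-b|\le\beta$, and $w\le ab\le w+\beta^2/4$ along the whole graph.

**Lemma 4.1** *Let $a,b>0$ and $w:=W(a,b)\in[1/2,2]$. Let $-\gamma$ be a difference quotient or a one-sided derivative of $f_w$ on $[(1-\eta)a,(1+\eta)a]$. Then $|\ln(\gamma a/b)|\le12\eta$. Moreover, $\gamma\le1$ if $a\ge b$, and $\gamma\ge1$ if $a\le b$.*

**Proof.** It suffices to consider $\gamma=-f_w'(a')$, because difference quotients are averages of derivatives. On the hyperbolic part, $\gamma a'^2/w=1$. On the straight part, $\gamma=1$, and $b':=f_w(a')$ satisfies

$$|\ln(a'/b')|\le\frac{|a'-b'|}{\sqrt{a'b'}}\le\sqrt2\,\beta,\qquad0\le\ln\frac{a'b'}w\le\frac{\beta^2}2.$$

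Hence $|\ln(\gamma a'^2/w)|\le2\beta$ in both cases. Since

$$\frac{\gamma a}b=\frac{\gamma a'^2}w\cdot\frac{a^2}{a'^2}\cdot\frac w{ab},$$

we get $|\ln(\gamma a/b)|\le2\beta+3\eta+\beta^2/2\le12\eta$.

The straight part lies over $[a_c-\beta/2,a_c+\beta/2]$, where $a_c:=\frac12\sqrt{4w+\beta^2}<3/2$. If $a\ge b$, then $a\ge a_c$, so $(1-\eta)a>a_c-\beta/2$. Convexity gives $\gamma\le1$. If $a\le b$, then $(1+\eta)a<a_c+\beta/2$, and so $\gamma\ge1$. □

The endpoint of the desired chord is not known in advance. The algorithm approximates it by solving the Newton equation at the same point for several parameter vectors.

**Algorithm 4.2** *(Parameters Chosen from Chords)*

(S.0) *(Initialization)* Given $\varepsilon\in(0,1/3]$, let $S$ be the least positive integer for which $K:=\lceil3000\sqrt n\ln(2S/\varepsilon)\rceil$ satisfies $8K\le S$. Put $J:=\lceil\log_2S\rceil$, $x^0:=e$, $\sigma_0:=1$ and $k:=0$.

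(S.1) *(Termination)* Put

$$u:=(\sigma_k+S)x^k-Se,\qquad v:=(\sigma_k+S)F(x^k)-Se.$$

If $k=K$, stop and return $x^K$ and $\bar x:=u/\sigma_K$.

(S.2) *(Choice of the Parameters)* Put $w_i:=W(u_i,v_i)$, $h:=\eta\sigma_k/(6\sqrt n)$ and $\Delta^0:=0$. For $j=0,\dots,J-1$:

- Let $-\gamma_i^j$ be the difference quotient of $f_{w_i}$ between $u_i$ and $u_i+\Delta_i^j$. If $\Delta_i^j=0$, use the right derivative.
- Choose $\lambda_i\in(0,2]$ so that $D_i^j:=D_{\lambda_i}(x_i^k,F_i(x^k))$ is as close as possible to $\gamma_i^j$. Lemma 2.2 (c) gives this value explicitly. If $x_i^k=F_i(x^k)$, take $\lambda_i=2$.
- Solve the Newton equation in (1) with these parameters for $d$, and put $\Delta^{j+1}:=h(x^k+d)$.

(S.3) *(Newton Step)* With the last $d$, put

$$\sigma_{k+1}:=\sigma_k+h,\qquad t_k:=\frac h{\sigma_{k+1}+S},\qquad x^{k+1}:=x^k+t_kd.$$

Increase $k$ by one and return to (S.1).

**Theorem 4.3** *Let the problem be monotone with $F(e)=e$. Then Algorithm 4.2 is well defined, and its iterates are strictly feasible. It takes $K=O(\sqrt n\ln(n/\varepsilon))$ steps with $J=O(\ln K)$ Newton equations each, where the constants are absolute. At termination $r(x^K)\le\varepsilon$, and $\bar x$ is strictly feasible with $\bar x_iF_i(\bar x)\le\varepsilon^2$ for all $i$.*

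**Proof.** A sufficiently large absolute multiple of $\sqrt n\ln(n/\varepsilon)$, rounded up, satisfies the condition on $S$. This gives the bounds on $K$ and $J$. Clearly $S\ge12$. Since $F(e)=e$, we have $v=Mu+\sigma_kq$ in every iteration.

We prove by induction on $k$ that

$$u,v>0,\qquad|W(u_i,v_i)-W(1,1)|\le2k/S.\tag{8}$$

This holds for $k=0$. As $k\le S/8$, it implies $w_i\in[1/2,2]$ and $u_iv_i\in[1/2,9/4]$. It also implies that $x^k$ is strictly feasible. Assume (8) for some $k<K$.

*Step 1: The desired slopes are nearly attained.* Suppose that $\alpha^j:=\Delta^j/u$ satisfies $\|\alpha^j\|\le\eta$, as it does for $j=0$. We claim that

$$|\ln(D_i^j/\gamma_i^j)|\le4/S.\tag{9}$$

If $u_i=v_i$, both slopes equal one by Lemma 4.1. Let $z:=u_i-v_i>0$; the case $z<0$ is the same with reciprocal slopes. Then $D_i^j=\min\{\gamma_i^j,\bar D\}$ with $\bar D:=D_2(u_i+S,v_i+S)$. Lemmas 2.1 and 2.2 (a) give

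$$-\ln\bar D\le2\operatorname{arsinh}(2z/S).$$

If $z\le1$, then (9) follows from $\gamma_i^j\le1$. If $z\ge1$, then (4) and Lemma 4.1 give

$$-\ln\gamma_i^j\ge2\operatorname{arsinh}(z/3)-12\eta\ge2\operatorname{arsinh}(z/6)\ge-\ln\bar D.$$

Here we used that $\operatorname{arsinh}(z/3)-\operatorname{arsinh}(z/6)$ is increasing and exceeds $0.16$ at $z=1$. Thus $D_i^j=\gamma_i^j$ in this case, and (9) is proved.

Put $c^j:=\gamma^ju/v$ and $\rho^j:=D^ju/v$. By Lemma 4.1 and (9), their components lie in $[1/2,2]$ and differ by at most $8/S$. Lemma 2.5 yields $\|\alpha^{j+1}\|\le6\sqrt n\,h/\sigma_k=\eta$. Hence all these estimates hold throughout the inner loop. We define $c^J$ from $\Delta^J$ in the same way.

*Step 2: The inner loop contracts.* For $1\le j\le J$, let $E^j:=(c^j-\rho^{j-1})\alpha^j$. Since $v_i=f_{w_i}(u_i)$,

$$v_i-D_i^{j-1}\Delta_i^j=f_{w_i}(u_i+\Delta_i^j)+v_iE_i^j.\tag{10}$$

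So $E^j$ measures how far the $j$th trial step ends from the curves. Let $1\le j<J$ and $p:=\alpha^{j+1}-\alpha^j$. Monotonicity of $F$, applied to two consecutive Newton points, gives

$$\sum_iu_iv_i\,p_i\big(\rho_i^jp_i+(\rho_i^j-\rho_i^{j-1})\alpha_i^j\big)\le0.$$

By the Cauchy–Schwarz inequality with weights $u_iv_i\in[1/2,9/4]$,

$$\|p\|\le5\|(\rho^j-\rho^{j-1})\alpha^j\|\le5\big(\|E^j\|+8\eta/S\big).$$

We can write $c^{j+1}\alpha^{j+1}-c^j\alpha^j=\tilde c\,p$, where $-\tilde c_iv_i/u_i$ is the difference quotient of $f_{w_i}$ between $u_i+\Delta_i^j$ and $u_i+\Delta_i^{j+1}$. If $p_i=0$, take $\tilde c_i:=c_i^j$. By Lemma 4.1, $|\tilde c_i-c_i^j|\le2\sinh(12\eta)\le1/10$. The identity

$$E^{j+1}=(\tilde c-c^j)p+(c^j-\rho^j)\alpha^{j+1}$$

therefore gives $\|E^{j+1}\|\le\frac12\|E^j\|+12\eta/S$. As $\|E^1\|\le2\eta$, we conclude that

$$\|E^J\|\le28\eta/S\le1/(8S).$$

*Step 3: The invariant is preserved.* The vectors of the next iteration are $u^+=u+\Delta^J>0$ and $v^+=v-D^{J-1}\Delta^J$. We have $f_{w_i}(u_i^+)=v_i(1-c_i^J\alpha_i^J)\ge v_i/2$. By (10), the pair $(u_i^+,v_i^+)$ thus lies componentwise between the two multiples $T\cdot(u_i^+,f_{w_i}(u_i^+))$ with $T=1\pm1/(4S)$. In particular, $v^+>0$.

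The function $W$ increases in both arguments. At these two multiples, it differs from $w_i$ by at most $|T^2-1|(w_i+\beta^2/4)\le2/S$. This proves (8) for $k+1$.

Finally, $\sigma_K\ge\exp(K/(3000\sqrt n))\ge2S/\varepsilon$. Since $\min\{u_i,v_i\}\le3/2$, we get

$$r(x^K)\le\frac{S+3/2}{\sigma_K+S}\le\varepsilon.$$

Also $F(\bar x)=v/\sigma_K$, which gives the assertions on $\bar x$. □

The condition $F(e)=e$ can be arranged by an embedding of the kind used in [9, 15].

**Corollary 4.4** *Let a monotone problem have a solution $x^*$. Suppose that a number $R>0$ is given with*

$$R\ge2\max\big\{e^T(x^*+F(x^*)),\ |q^Tx^*|^{1/2}\big\}.$$

*Then Algorithm 4.2, applied to a problem in $n+1$ variables, finds in $O(\sqrt n\ln(n/\varepsilon))$ steps vectors $x,y>0$ with*

$$x_iy_i\le R^2\varepsilon^2,\qquad\|y-F(x)\|\le(n+1)\varepsilon^2\,\|Re-F(Re)\|.$$

**Proof.** For $(z,\xi)\in\mathbb R^n\times\mathbb R$, define

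$$\tilde F(z,\xi):=\begin{pmatrix}M(z-\xi e)+(1-\xi)q/R+\xi e\\ n+1-e^TM(z-\xi e)-e^Tz+q^T(z-e)/R\end{pmatrix}.$$

The quadratic form of its linear part is $(z-\xi e)^TM(z-\xi e)\ge0$, and $\tilde F(e,1)=(e,1)$. The first $n$ components of $\tilde F(x^*/R,0)$ form $F(x^*)/R$. The last one is

$$n+1-e^T(x^*+F(x^*))/R+q^Tx^*/R^2\ge1.$$

Hence $(x^*/R,0)$ solves the embedded problem.

Theorem 4.3 provides a strictly feasible $(z,\xi)$ whose complementarity products are at most $\varepsilon^2$. Monotonicity between this point and $(x^*/R,0)$ gives $\xi\le(n+1)\varepsilon^2$. Let $x:=Rz$, and let $y$ consist of the first $n$ components of $R\tilde F(z,\xi)$. Then $y-F(x)=\xi(Re-F(Re))$, and the bounds follow. □

## 5 A Lower Bound for a Common Parameter

The parameters in Theorem 3.2 are almost equal. We now show that the small differences between them are essential.

**Theorem 5.1** *For each $m\ge10$ there is a monotone problem in $n=2m+3$ variables with the following properties. Its data are dyadic numbers of $O(m)$ bits each, and $\|F(e)-e\|_\infty\le2^{-m}$. Let $x^0=e,x^1,\dots,x^K$ satisfy (1), where*

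$$\Lambda^k=\lambda_ke,\qquad\lambda_k\in[2^{-m},4),\qquad t_k\in(0,1/5],$$

*and suppose that*

$$r(x^k)\le2^m\,r(x^j)\qquad\text{whenever }j\le k.\tag{11}$$

*If $r(x^K)\le2^{-20m-3}$, then $K>2^{m-7}$.*

*On the other hand, fix $\lambda$ and $\delta$ as in Theorem 3.2. For all large $m$, Algorithm 3.1 reaches this accuracy from $x^0=e$ in $O(n^3)$ steps, with stepsizes at most $1/5$, and it satisfies (11).*

By Lemma 3.6 of [7], condition (11) holds for large $m$ whenever a fixed merit function, such as $\frac12\|\Phi_2\|^2$, does not increase along the iterates.

We first describe the problem. In this section, put

$$\gamma:=2^{-m},\qquad\eta:=\gamma^{10},\qquad\eta_j:=2\eta\,4^{-j}.$$

The variables are $x_1,x_2,a_0,\dots,a_m,c_0,\dots,c_{m-1}$. The first two components of $F$ are

$$F_1:=x_2+\eta^2(x_1-2),\qquad F_2:=2+\gamma-x_1.$$

The component belonging to $c_j$ is $c_j$ itself. The component belonging to $a_j$ is $b_j:=a_j-z_j$. Here, with $p_j:=a_j+b_j$, we define recursively

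$$z_0:=\eta\big(\tfrac32-x_1\big),\qquad z_1:=\tfrac12p_0-c_0-\tfrac34\eta,$$

$$z_{j+1}:=\tfrac12p_j-c_j-\eta_{j+1}x_1\qquad(1\le j<m).$$

The data have the stated size. At the point $e$, the recursion gives $|z_j|\le\eta$ for all $j$, so $\|F(e)-e\|_\infty\le\gamma$.

For any increment $\Delta$ of the variables, the quadratic form of $M$ equals

$$\eta^2(\Delta x_1)^2+\sum_j(\Delta c_j)^2+\tfrac14\sum_j\big((\Delta p_j)^2-(\Delta z_j)^2\big).$$

The Cauchy–Schwarz inequality gives

$$\sum_j(\Delta z_j)^2\le\tfrac34\sum_j(\Delta p_j)^2+3\sum_j(\Delta c_j)^2+2\eta^2(\Delta x_1)^2.$$

Hence the problem is monotone.

The proof has two stages. A common parameter first drives $x_1$ away from its solution value $2$, while the residual becomes very small. Afterwards $x_1$ can return only through exponentially many folds. Put $\sigma_k:=\prod_{j<k}(1-t_j)^{-1}$.

**Lemma 5.2** *Let the parameters and stepsizes be as in Theorem 5.1. As long as $\sigma_k\le2\gamma^{-15}$, we have $x_1^k<3/2$ and $r(x^k)\le4/\sigma_k$.*

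**Proof.** We drop the index $k$. A superscript $+$ refers to the next iterate, and $\Delta$ denotes the change in one step. With $h:=\Delta\sigma\le\sigma/4$, we have

$$\Delta(\sigma x)=h\hat x,\qquad\Delta(\sigma F(x))=h\hat y.$$

*Step 1: The first two variables.* Put

$$A:=\sigma x_1,\quad B:=\sigma F_2,\quad G:=\sigma x_2,\quad G':=\sigma F_1,\quad\Gamma(A,B):=\frac{B-A}{B\sqrt A}.$$

We prove by induction that

$$A,B\ge1,\qquad0<G\le1,\qquad\frac1G+\frac3B\le4,\qquad\Gamma(A,B)\ge\frac{3\gamma}4-\frac{520\eta^2\sigma}{\gamma^2}.\tag{12}$$

This holds initially. Assume it for the current iterate. Since $\eta^2\sigma\le2\gamma^5$, we have $\Gamma\ge\gamma/2$. Together with $A+B=(2+\gamma)\sigma$, this gives

$$A\le4\gamma^{-2},\qquad A/B\le1-\gamma/2,\qquad B\ge(1+\gamma/2)\sigma,\qquad x_1\le1+\gamma/2.$$

Furthermore, $G\ge1/4$ and $G-2\eta^2\sigma\le G'\le G$. It follows that $G'\ge1/5$, that $A/G'\le B/G$, and that $(G/G')^2\le1+20\eta^2\sigma$.

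Let $D_A:=D_\lambda(A,G')$ and $D_B:=D_\lambda(B,G)$. Both slopes use the same $\lambda\ge\gamma$, so Lemma 2.2 (b) gives

$$\frac{D_B}{D_A}\le(1+20\eta^2\sigma)\frac{A^2}{B^2},\qquad D_A\ge\frac\gamma{100A^2},\qquad D_B\le\frac{G^2}{B^2}.\tag{13}$$

The first two Newton equations are $\hat y_1=-D_A\hat x_1$ and $\hat x_2=-D_B\hat y_2$. Hence

$$(D_A+\eta^2)\hat x_1=D_B\hat y_2+2\eta^2,\qquad\hat x_1+\hat y_2=2+\gamma.$$

Both $\hat x_1$ and $\hat y_2$ therefore lie in $(0,2+\gamma)$. Thus $A$ and $B$ increase, $G$ decreases, and $\Delta B\le\min\{3h,B/2\}$.

By (13), $G-G^+=D_B\Delta B\le G^2\Delta B/B^2\le G/2$. Consequently,

$$\frac1{G^+}-\frac1G\le\frac{2\Delta B}{B^2}\le\frac3B-\frac3{B^+},$$

so the conditions on $G$ persist.

Again by (13), and since $\sigma\Delta B/B^2\le3h$,

$$\Delta A\le A^2\Big(\frac{\Delta B}{B^2}+\frac{260\eta^2h}\gamma\Big).\tag{14}$$

Dividing by $h$ gives $\hat x_1\le(1-\gamma/2)\hat y_2+4160\gamma^{15}$. If $\hat x_1>\hat y_2$, then $\hat x_1>1$, which contradicts this inequality. Hence $\hat x_1\le\hat y_2$, so that $\hat x_1\le1+\gamma/2$ and $A^+\le B^+$.

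Put $\beta:=\Delta B/B\le1/2$, $\alpha:=\beta A/B$ and $A':=(1+\alpha)A$. Then $B^+-A'=(B-A)(1+\alpha+\beta)$, and therefore

$$\frac{\Gamma(A',B^+)}{\Gamma(A,B)}=\frac{1+\alpha/(1+\beta)}{\sqrt{1+\alpha}}\ge1.$$

On $[A,B^+]$, the function $\Gamma(\cdot,B^+)$ is decreasing, and its derivative has modulus at most $A^{-3/2}$. By (14), $A^+\le A'+260\eta^2hA^2/\gamma$. Thus

$$\Gamma(A^+,B^+)\ge\Gamma(A,B)-\frac{260\eta^2h\sqrt A}\gamma\ge\Gamma(A,B)-\frac{520\eta^2h}{\gamma^2}.$$

This completes the induction. In particular, $x_1<3/2$, and the first two components of $\min\{x,F(x)\}$ lie in $(0,1/\sigma]$.

*Step 2: The remaining variables.* Proposition 2.3 (a) gives $\hat c_j=0$, so $c_j=1/\sigma$.

Next, put $X:=\sigma a_0$ and $Y:=\sigma b_0$. Initially $X=1>Y>0$. By Step 1,

$$X-Y\ge\tfrac12(1-\gamma)\eta\sigma,\qquad0<\Delta(X-Y)=h\eta\big(\tfrac32-\hat x_1\big)\le\tfrac38\eta\sigma.$$

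While $Y>0$, we have $\Delta Y=-D\Delta X$ with $0<D\le Y/X$. It follows that $0<\Delta X<X$ and $-Y<\Delta Y<0$. So $Y$ stays positive and decreases, and its total variation over the iterations is at most $1$.

Since $\sigma z_1=Y-1-\eta A/2$, and since $A$ increases with $\eta A\le1$, the total variation of $\sigma z_1$ is at most $2$. Proposition 2.3 (a) gives $|\hat p_j|\le|\hat z_j|$. Hence the total variation of $\sigma p_j$ is at most that of $\sigma z_j$. From

$$\sigma z_{j+1}=\tfrac12\sigma p_j-1-\eta_{j+1}A$$

we conclude by induction that both variations are at most $2$ for all $j\ge1$. Thus $|\sigma z_j|\le3$ and $|\sigma p_j|\le5$. Since $\min\{a_j,b_j\}=\frac12(p_j-|z_j|)$, the residual is at most $4/\sigma$. □

The next lemma says that a Newton step between points of small residual cannot carry a pair far across the diagonal.

**Lemma 5.3** *Let a step (1) with arbitrary parameters and $t\in(0,1]$ lead from $x$ to $x^+$, where $r(x),r(x^+)\le\bar r$. If $x_i-F_i(x)$ and $x_i^+-F_i(x^+)$ have opposite signs, then $|x_i^+-F_i(x^+)|\le4\bar r$.*

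**Proof.** Denote the two pairs by $(a,b)$ and $(a^+,b^+)$. By symmetry, assume $a>b$, so that $|b|\le\bar r$. Proposition 2.3 (a) gives $\hat b=-D\hat a$ with $D:=(b-s)/(a-s)\in[0,1)$.

We claim that $Da\le|b|$. This is clear if $a\le0$. If $b>0$, then $s>0$ and $D\le b/a$. If $b\le0<a$, then (2) yields

$$(b-s)a+(a-s)b=ab-(1-\theta)s^2\le0,$$

which again proves the claim.

Since $a^+\ge-\bar r$, we obtain $b^+=(1-t)(b+Da)-Da^+\le3\bar r$. Hence $a^+-b^+\ge-4\bar r$. □

**Proof of Theorem 5.1.** We have $r(x^K)\le\eta^2/8$, and this forces $x_1^K\ge7/4$. Otherwise $F_2>1/4$, so $x_2\le\eta^2/8$ and $F_1<-\eta^2/8$, a contradiction.

By Lemma 5.2, there is thus a first index $k_1<K$ with $\sigma_{k_1}\ge\gamma^{-15}$. The lemma still applies at $k_1$. With (11), it gives

$$x_1^{k_1}<\tfrac32,\qquad r(x^k)\le\bar r:=4\gamma^{14}\quad(k\ge k_1).$$

We show that from then on $\max\{x_1,3/2\}$ grows by at most $27\gamma$ per step.

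If $x_1<3/2<x_1^+$, then Lemma 5.3, applied to $z_0$, gives $x_1^+-3/2\le4\bar r/\eta\le27\gamma$.

Now let $x_1,x_1^+\ge3/2$. Both numbers are at most $3$, because $F_2\ge-\bar r$. At either iterate, put $\zeta_j:=z_j/(\eta_jx_1)$ for $1\le j\le m$. We have $\big|p_j-|z_j|\big|\le2\bar r$ and $|c_j|\le\bar r$. With $\varrho:=2\bar r/\eta_m=4\gamma^2$, the recursion for $z_j$ gives

$$|\zeta_1-(1-3/x_1)|\le\varrho,\qquad\big|\zeta_{j+1}-(2|\zeta_j|-1)\big|\le\varrho.\tag{15}$$

In particular, $|\zeta_j|\le1+(2^j-1)\varrho\le2$.

Let $\ell_j:=|\zeta_j-\zeta_j^+|$. If $\zeta_j$ and $\zeta_j^+$ have opposite signs, Lemma 5.3 gives $|\zeta_j^+|\le2\varrho$. So in all cases $\big||\zeta_j|-|\zeta_j^+|\big|\ge\ell_j-4\varrho$, and (15) implies $\ell_{j+1}\ge2\ell_j-10\varrho$. Therefore

$$4\ge\ell_m\ge2^{m-1}(\ell_1-10\varrho).$$

It follows that $|3/x_1-3/x_1^+|\le8\gamma+12\varrho\le9\gamma$, and so $|x_1-x_1^+|\le27\gamma$.

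Since $x_1$ has to pass from below $3/2$ to at least $7/4$, we obtain $K\ge1/(108\gamma)>2^{m-7}$.

For the last assertion, apply Theorem 3.2 with $\varepsilon=2^{-20m-5}$. Then $n\le N\le2n$ and $L=\Theta(m)$, so $t=\Theta(m^{-2})$. For large $m$, we have $|\ln F_i(e)|\le2\gamma\le t\le1/5$. The number of steps is $O(n^3)$. Part (b) of that theorem gives the required accuracy, and it gives (11) with the factor $8$ in place of $2^m$. □

## 6 Concluding Remarks

For monotone linear problems with a centered start, a componentwise dynamic choice of the Kanzow–Kleinmichel parameter gives the iteration (1) the complexity of short-step interior-point methods, up to a logarithmic factor in the number of linear systems. Even an arbitrarily small freedom in the parameters suffices for a polynomial bound. Within the class of methods in Theorem 5.1, this freedom yields an exponential improvement.

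The upper bounds use the affinity of $F$ and a special starting point. Some restriction on the start is unavoidable for methods satisfying (11), since the proof of Theorem 5.1 applies after the index $k_1$ to arbitrary componentwise parameters and all stepsizes in $(0,1]$. Our stepsizes pass the Armijo test, but they are prescribed rather than found by backtracking. We have not optimized the constants or carried out numerical tests.

The lower bound covers neither longer steps nor parameters below $2^{-m}$. In particular, it does not apply to the heuristic implemented in [7]. Whether some rule with a common parameter can exploit these two possibilities to become polynomial on all monotone linear problems is not settled here.
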